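# A SHORT PROOF OF THE REGRET BOUND FOR DYNAMICALLY OPTIMAL TREATMENT ALLOCATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adusumilli, Geiecke and Schilter (2019) show that a planner who treats sequentially arriving individuals, subject to a budget or capacity constraint, can learn a policy whose regret is of order $\sqrt{v/n}$. Here $n$ is the sample size and $v$ is the VC index of the policy class. Their proof takes four boundary conditions in turn, and each requires a comparison theorem and a regularity theorem for viscosity solutions. We obtain the bound for all four by maximizing a single auxiliary function. Nothing from the theory of viscosity solutions is used except the definition. The argument also yields the sharp condition on the discount rate in the periodic models. Three points in the original statement need qualification, as we show by example.

## 1. Introduction

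Suppose that applicants to a training program arrive one at a time, and that a planner with limited funds must accept or reject each on arrival. The welfare produced by a given policy solves a first order Partial Differential Equation (PDE) in budget and time. The planner does not know the coefficients of this PDE. She can, however, estimate them from past data and adopt the policy that performs best in the estimated equation. How much welfare does she lose by doing so?

Adusumilli, Geiecke and Schilter (2019, henceforth AGS) answer this question in their main result, Theorem 2. The estimated value functions converge uniformly at the rate $\sqrt{v/n}$, and so the regret is of the same order. This extends the static results of Kitagawa and Tetenov (2018) and Athey and Wager (2021).

The proof in AGS first establishes Lipschitz continuity of the population value function. It then perturbs that function into a super-solution of the sample PDE and invokes a comparison theorem. These steps are repeated for each boundary condition, with an additional contraction argument in the periodic case. Altogether, the proof rests on four comparison theorems and seven lemmas (their Appendix D), several of which are quoted from the PDE literature, notably Barles and Lions (1991). The September 2020 revision of AGS also relies on viscosity theory. Both versions sketch an elementary argument for a time-homogeneous budget model, but we know of no other proof for the general model.

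In this paper we compare the two value functions directly. We evaluate them at different budgets $z$ and $y$, and subtract a multiple of $\sqrt{(z-y)^2+\varepsilon^2}$, where $\varepsilon$ is the estimation error in the coefficients. The two PDEs, evaluated at a maximum point, give the bound. No regularity estimate or comparison theorem is needed, and periodicity plays no role. The boundaries enter through two short lemmas. We also prove the required bound on $\varepsilon$, so that the only outside result in the proof is the textbook maximal inequality for VC classes.

The ingredients have a long history. Doubling of variables was brought to Hamilton-Jacobi equations by Crandall and Lions (1983). It has been used to bound the dependence of solutions on coefficients by Souganidis (1985) and Jakobsen and Karlsen (2002), among others. The closest work is Jakobsen and Georgelin (2008), who treat general Neumann problems using a test function of Barles (1999). Their rate is governed by the Hölder exponent of the solutions, which they establish separately. The linear correction in our test function is an elementary instance of that construction. The smoothed distance appears in Lemma 4 of AGS, where the smoothing is sent to zero to prove Lipschitz continuity. A link between dynamic and ordinary Neumann conditions was established, for a different equation, by Elliott, Giga and Goto (2003). The singular penalty in our Lemma 2 is a device of Crandall, Evans and Lions (1984). Our contribution is to combine these ideas so that the intermediate theorems become unnecessary.

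## 2. An illustrative example: A stationary model without boundaries

We begin with an informal version of the main calculation. Suppose that time plays no role and that the budget ranges over $\mathbb R$. The population and sample value functions of a policy then solve

$$\beta h=bh'+f,\qquad \beta\hat h=\hat b\hat h'+\hat f.$$

Here $b$ is the drift of the budget, $f$ is the flow of rewards, and $\beta$ is the discount rate. Let $b$ and $f$ have Lipschitz constants $L<\beta$ and $M$, and let $\hat b,\hat f$ lie within $\varepsilon$ of them.

Set $d=\sqrt{(z-y)^2+\varepsilon^2}$, and suppose that $\hat h(z)-h(y)-Kd$ attains its maximum $m$ at $(z,y)$. At that point both $\hat h'(z)$ and $h'(y)$ equal $q=K(z-y)/d$, and $|q|\le K$. Subtracting the two equations gives

$$\beta(m+Kd)=\{\hat b(z)-b(y)\}q+\hat f(z)-f(y)\le (KL+M)d+(K+1)\varepsilon.$$

The terms in $d$ cancel when $K=M/(\beta-L)$. It follows that, at every budget,

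$$\hat h-h\le m+K\varepsilon\le\{K+(K+1)/\beta\}\varepsilon.$$

The definition of a viscosity solution allows exactly this calculation, with an inequality, when the derivatives do not exist. Appendix A adds time and the boundaries.

## 3. General setup

We use the model of AGS. An individual has covariates $x$, the institutional variable (say, the budget) is $z>\underline z$, and time is $t\in[t_0,T)$. After a translation, $\underline z$ is either $0$ or $-\infty$. The horizon $T$ may be infinite. As in AGS, the domain $\mathcal U=(\underline z,\infty)\times[t_0,T)$ includes the initial time.

Individuals arrive at the rate $\lambda(t)$. A policy $\theta\in\Theta$ selects action $a\in\{0,1\}$ with probability $\pi_\theta(a|x,z,t)$, and this action moves $z$ at the known rate $G_a(x,z,t)$. The reward from treatment is $r(x)=E[Y(1)-Y(0)|x]$. With expectations taken under the population distribution $F$, let

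$$\bar r_\theta(z,t)=E[r(x)\pi_\theta(1|x,z,t)],\qquad \bar G_\theta(z,t)=\sum_aE[G_a(x,z,t)\pi_\theta(a|x,z,t)].$$

Write $b=\lambda\bar G_\theta$ and $f=\lambda\bar r_\theta$, suppressing $\theta$. The value function $h_\theta$ solves

$$\beta h-b\,\partial_zh-\partial_th-f=0\quad\text{on }\mathcal U.\tag{3.1}$$

There are four boundary conditions.

*Dirichlet.* Here $h=0$ at $t=T$ if $T<\infty$, and at $z=0$ if $\underline z=0$. In the latter case we call the boundary *absorbing*.

*Periodic.* Here $\underline z=-\infty$, $T=\infty$, and $h$ is periodic in $t$.

*Neumann.* Here $\underline z=0$, $T<\infty$, $h=0$ at $t=T$, and

$$\beta h-\sigma\,\partial_zh-\partial_th-\eta=0\quad\text{on }\Sigma:=\{0\}\times[t_0,T).\tag{3.2}$$

The functions $\sigma(t)$ and $\eta(t)$ are known and may depend on $\theta$. We call this boundary *reflecting*.

*Periodic Neumann.* Here $\underline z=0$, $T=\infty$, the reflecting condition (3.2) holds, and $h$ is periodic in $t$.

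Let $\Gamma$ be the closed, possibly empty, set on which $h=0$ is imposed. For a function $u$ and a smooth test function $\phi$, write

$$H[u,\phi]=\beta u-b\,\partial_z\phi-\partial_t\phi-f,\qquad B[u,\phi]=\beta u-\sigma\,\partial_z\phi-\partial_t\phi-\eta.$$

**Definition 1.** *A bounded continuous function $u$ on $\bar{\mathcal U}$ is a (viscosity) sub-solution if $u\le0$ on $\Gamma$ and, at each local maximum of $u-\phi$ relative to $\bar{\mathcal U}$,*

*(i) $H[u,\phi]\le0$ if the point lies in $\mathcal U$;*

*(ii) $\min\{H[u,\phi],B[u,\phi]\}\le0$ if the point lies on a reflecting boundary $\Sigma$.*

*A function $w$ is a super-solution if $-w$ is a sub-solution when $(f,\eta)$ is replaced by $(-f,-\eta)$. A solution is a function that is both.*

**3.1. The sample problem.** The planner observes $n$ draws of $(Y,W,X)$, where $W$ is the treatment and $Y=Y(W)$. Let $\mu_a(x)=E[Y(a)|x]$ and $p(x)=P(W=1|x)$. She splits the sample into a fixed number $J$ of equal folds. Each observation receives the doubly robust score

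$$S=\hat\mu_1(X)-\hat\mu_0(X)+\frac{W\{Y-\hat\mu_1(X)\}}{\hat p(X)}-\frac{(1-W)\{Y-\hat\mu_0(X)\}}{1-\hat p(X)},$$

where $\hat\mu_a$ and $\hat p$ are fitted on the other folds. Define $\hat r_\theta$ and $\hat G_\theta$ in the same way as $\bar r_\theta$ and $\bar G_\theta$, with $S$ in place of $r$ and sample averages in place of expectations.

The sample problem replaces $b,f$ by $\hat b=\lambda\hat G_\theta$ and $\hat f=\lambda\hat r_\theta$. We denote its operator by $\hat H$ and its solution by $\hat h_\theta$. Finally, $\theta^*$ maximizes $h_\theta(z_0,t_0)$ and $\hat\theta$ maximizes $\hat h_\theta(z_0,t_0)$, where $z_0$ is the initial budget.

Like Theorem 2 of AGS, our result concerns given solutions $h_\theta$ and $\hat h_\theta$; their existence is a separate question. It applies to any choice of solutions, so uniqueness is not required. Suprema of random quantities are taken to be measurable.

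## 4. Statistical properties

We restate the parts of Assumptions 1–4 of AGS that we use.

**Assumption 1.** *(i) For each $a,x,\theta$, the functions $G_a$ and $\pi_\theta$ are uniformly continuous in $(z,t)$. (ii) The functions $\lambda,\bar G_\theta,\bar r_\theta,\sigma,\eta$ are bounded and Lipschitz, uniformly in $\theta$. (iii) The functions $\lambda$ and $\sigma$ are bounded below by a positive constant.*

**Assumption 2.** *(i) The outcomes $Y(0),Y(1)$ are bounded. (ii) If the boundary is absorbing, $\bar G_\theta$ is bounded above by a negative constant. (iii) The classes $\{\pi_\theta(1|\cdot,z,t)\}$ and $\{G_a(\cdot,z,t)\pi_\theta(a|\cdot,z,t)\}$, indexed by $\theta\in\Theta$ and $(z,t)\in\bar{\mathcal U}$, are VC-subgraph with index at most $v$ and have square integrable envelopes.*

**Assumption 3.** *The data are iid draws from $F$, the outcomes do not depend on $(z,t)$, $(Y(0),Y(1))\perp W|X$, and $\kappa\le p(x)\le1-\kappa$ for some $\kappa>0$.*

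**Assumption 4.** *The estimators $\hat\mu_0,\hat\mu_1,\hat p$ are consistent in the supremum norm. Their mean squared errors are $O(n^{-\xi})$ for some $\xi>1/2$.*

Two of these conditions are implicit in AGS. An upper bound for $\lambda$ appears in both their theorem and its proof. The envelope condition is weaker than the boundedness required by the inequality they quote for $\hat G_\theta$ (Kitagawa and Tetenov, 2018, Lemma A.4). Example B.2 shows that it cannot be dropped.

Let $L$ be the smallest nonnegative number such that

$$b(z,t)-b(y,t)\le L(z-y)\quad\text{for all }z\ge y\text{ and all }t,\theta.\tag{4.1}$$

Thus $L$ is at most $\sup\lambda$ times the Lipschitz constant of $\bar G_\theta$ in $z$. For a set $\mathcal V\subseteq\bar{\mathcal U}$, define

$$\Delta_n=\sup_{\Theta\times\bar{\mathcal U}}\max\{|\hat G_\theta-\bar G_\theta|,|\hat r_\theta-\bar r_\theta|\},\qquad D_n=\sup_{\Theta\times\mathcal V}|\hat h_\theta-h_\theta|.$$

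**Theorem 1.** *Let Assumptions 1–4 hold, and consider any of the following cases:*

*(a) the Dirichlet or Neumann condition with $T<\infty$, any $\beta\in\mathbb R$, and $\mathcal V=\bar{\mathcal U}$;*

*(b) an absorbing boundary with $T=\infty$, any $\beta>0$, and $\mathcal V=\bar{\mathcal U}\cap\{z\le z_0\}$;*

*(c) any of the four boundary conditions, any $\beta>L$, and $\mathcal V=\bar{\mathcal U}$.*

*Then there are constants $c,C>0$, independent of $n$ and $v$, such that*

$$D_n\le C\Delta_n\quad\text{whenever }\Delta_n\le c.\tag{4.2}$$

*Moreover, for every $R>0$, with probability at least $1-C/R-o(1)$,*

$$D_n\le R\sqrt{\frac vn}\qquad\text{and}\qquad h_{\theta^*}(z_0,t_0)-h_{\hat\theta}(z_0,t_0)\le2R\sqrt{\frac vn}.\tag{4.3}$$

*The $o(1)$ term does not depend on $R$. These conclusions are uniform over any family of distributions $F$ for which the assumptions and (4.1) hold uniformly.*

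The proof is in Appendix A. Note that $L=0$ if net spending is nondecreasing in the budget. In that case every positive discount rate is allowed.

**4.1. Relation to the original statement.** Theorem 1 is Theorem 2 of AGS with three qualifications. In each instance the literal wording is false, as Appendix B shows.

First, AGS state (4.3) with a fixed constant and probability approaching one. By (4.2), we obtain their inequality on the event $\Delta_n\le C_0\sqrt{v/n}$, on which their proof takes place, for all large $n$. For the probability to tend to one, however, $R$ must in general diverge, though it may do so arbitrarily slowly. The correct reading is $O_p(\sqrt{v/n})$.

Second, AGS require $\beta\ge\beta_0$ in the periodic cases, with $\beta_0$ determined by upper bounds for $\lambda$ and $\bar G_\theta$. These bounds must include one on the slope of $\bar G_\theta$. Any $\beta_0>L$ then works, while the rate can fail for every $0<\beta\le L$.

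Third, the bound in case (b) is for $z\le z_0$, with a constant that depends on $z_0$. AGS make the same restriction in their proof. It can be removed when $\beta>L$, by case (c), but not in general. The Dirichlet problem with $\underline z=-\infty$ and $T=\infty$ has no boundary at all, and likewise requires $\beta>L$.

## 5. Conclusion

The dynamic regret bound follows from a static bound on the coefficients and one application of the maximum principle. The deterministic inequality (4.2) does not depend on how the coefficients are estimated. It therefore turns any uniform rate for continuous estimates of the coefficients into the same rate for the regret.

## Appendix A. Proofs of main results

Sections A.1 and A.2 are deterministic. We fix $M,\delta>0$ and $\varepsilon\in(0,1]$, and impose the following conditions.

(C1) The functions $b,f,\sigma,\eta$ are bounded by $M$ and $M$-Lipschitz, and (4.1) holds.

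(C2) The functions $\hat b,\hat f$ are continuous, with $|\hat b-b|\le\varepsilon$ and $|\hat f-f|\le\varepsilon$.

(C3) If the boundary is absorbing, then $b,\hat b\le-\delta$. If it is reflecting, then $\sigma\ge\delta$.

In these two sections, $u$ is a sub-solution of the sample problem and $w$ is a super-solution of the population problem. The letter $C$ denotes constants that depend only on $M,\delta,L,\beta$.

### A.1. The boundaries

In both lemmas we prove only the claim about $u$. The claim about $w$ follows by applying it to $-w$, with $\hat b=b$ and with $(f,\hat f,\eta)$ replaced by $(-f,-f,-\eta)$. Set $A=(M+2)/\delta$.

**Lemma 1.** *If the boundary is absorbing and $\beta\ge0$, then $u\le Az$ and $w\ge-Az$.*

*Proof.* Otherwise $u-Az-\rho(t-t_0)$ has a positive supremum for some $\rho\in(0,1)$. The supremum is attained because $u$ is bounded. At the maximizer $u>0$, so this point is not in $\Gamma$. Definition 1 then gives the contradiction

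$$0\ge\beta u-\hat bA-\rho-\hat f\ge\delta A-\rho-(M+1)>0.\qquad\square$$

For a reflecting boundary, define the bounded Lipschitz function

$$k(t)=\frac{\eta(t)-f(0,t)}{\sigma(t)+|b(0,t)|}.$$

The next lemma says that (3.2) acts like the ordinary Neumann condition $\partial_zh=-k$. We write $x_+=\max\{x,0\}$.

**Lemma 2.** *Let the boundary be reflecting and let $P\in\Sigma$. If $u-\phi$ has a local maximum at $P$, then at that point*

$$\hat H[u,\phi]\le C\{\varepsilon+(\partial_z\phi+k)_+\}.$$

*If $w-\phi$ has a local minimum at $P$, then at that point*

$$H[w,\phi]\ge-C\{\varepsilon+(-\partial_z\phi-k)_+\}.$$

*Proof.* Suppose first that $\hat b(P)\le0$. We may assume $\hat H[u,\phi]>0$, so that $B[u,\phi]\le0$. By the definition of $k$,

$$\begin{aligned}\hat H\le\hat H-B&=(\sigma+|\hat b|)\,\partial_z\phi+\eta-\hat f\\&=(\sigma+|\hat b|)(\partial_z\phi+k)+(|b|-|\hat b|)k+f-\hat f.\end{aligned}$$

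The claim now follows from (C1) and (C2).

Suppose next that $\hat b(P)>0$. Add to $\phi$ the squared distance from $P$, which does not change $\hat H[u,\phi]$ at $P$. Then $P$ is the unique maximizer of $u-\phi$ on a compact neighborhood $N\subset\bar{\mathcal U}$ on which $\hat b>0$ and $t<T$.

Let $P_j$ maximize $u-\phi-1/(jz)$ on $N\cap\{z>0\}$. For each $Q$ in this set, $\liminf_j(u-\phi)(P_j)\ge(u-\phi)(Q)$. Letting $Q\to P$ shows that $P_j\to P$. For large $j$, therefore, $P_j$ is a local maximizer lying in $\mathcal U$, and

$$\hat H[u,\phi]+\frac{\hat b}{jz^2}\le0\quad\text{at }P_j.$$

The second term is positive. Dropping it and letting $j\to\infty$ gives $\hat H[u,\phi]\le0$ at $P$. $\square$

### A.2. The main estimate

**Proposition 1.** *Let (C1)–(C3) hold and set $\gamma=(L+1-\beta)_+$. Then, on $\bar{\mathcal U}$,*

*(i) $u-w\le C\varepsilon$ if $\beta>L$;*

*(ii) $u-w\le Ce^{\gamma(T-t)}\varepsilon$ if $T<\infty$;*

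*(iii) $u-w\le Ce^{\gamma(z+1)/\delta}\varepsilon$ if $T=\infty$, $\beta\ge0$ and the boundary is absorbing.*

*Proof of (i).* Set $k=0$ if there is no reflecting boundary. Extend $k$ to $\mathbb R$ by its endpoint values, and convolve it with a smooth probability density supported on $[-\varepsilon,\varepsilon]$. This gives a smooth function $k_\varepsilon$ with

$$|k_\varepsilon|\le C_1,\qquad|k_\varepsilon'|\le C_1,\qquad|k_\varepsilon-k|\le C_1\varepsilon,$$

where $C_1$ depends only on $M$ and $\delta$. Put

$$C_2=MC_1+M+C_1,\qquad K=A+C_1+\frac{\beta C_1+C_2}{\beta-L}.$$

With $d=\sqrt{(z-y)^2+\varepsilon^2}$, define

$$\psi(z,y,t)=Kd-k_\varepsilon(t)(z-y),\qquad\text{so that}\qquad\psi\ge(K-C_1)d\ge A|z-y|.\tag{A.1}$$

For $\rho\in(0,\varepsilon]$ and $j\ge1$, consider the following function on $\bar{\mathcal U}\times\bar{\mathcal U}$:

$$\Phi_j(z,t,y,s)=u(z,t)-w(y,s)-\psi(z,y,t)-j(t-s)^2-\rho\sqrt{1+z^2+t^2}.$$

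Its supremum over the diagonal $(y,s)=(z,t)$ is

$$m=\sup_{\bar{\mathcal U}}\left\{u-w-K\varepsilon-\rho\sqrt{1+z^2+t^2}\right\}.$$

It suffices to prove $m\le C\varepsilon$, since we can then let $\rho\to0$. We may assume $m>0$.

*Step 1: The maximizers avoid $\Gamma$.* Since $u$ and $w$ are bounded, $\Phi_j$ attains its maximum, which is at least $m$. We denote a maximizer by $(z,t,y,s)$, suppressing $j$. The three penalties are nonnegative, and at the maximizer their sum is at most $\sup|u|+\sup|w|$. Hence the maximizers remain bounded, and $t-s\to0$ as $j\to\infty$. Along a subsequence they converge to some $(z^*,t^*,y^*,t^*)$, and by (A.1),

$$u(z^*,t^*)-w(y^*,t^*)\ge m+A|z^*-y^*|.\tag{A.2}$$

If $t^*=T$, the left side is at most $0$. If the boundary is absorbing and $z^*$ or $y^*$ is $0$, Lemma 1 bounds the left side by $A(z^*+y^*)=A|z^*-y^*|$. Both possibilities contradict (A.2). As $\Gamma$ is closed, neither $(z,t)$ nor $(y,s)$ lies in $\Gamma$ for large $j$ in the subsequence.

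*Step 2: The two equations.* Let $q=K(z-y)/d-k_\varepsilon(t)$, so that $|q|\le K+C_1$. Holding $(y,s)$ fixed in $\Phi_j$ gives a test function for $u$ at $(z,t)$. Up to errors of size at most $\rho$, its gradient is

$$\big(q,\ 2j(t-s)-k_\varepsilon'(t)(z-y)\big).$$

Holding $(z,t)$ fixed gives a test function for $w$ at $(y,s)$, with gradient $\big(q,\ 2j(t-s)\big)$.

If $(z,t)$ lies on a reflecting boundary, then $z\le y$, so $q+k(t)\le C_1\varepsilon$. If $(y,s)$ does, then $z\ge y$, so $-q-k(s)\le C_1(\varepsilon+|t-s|)$. We apply Lemma 2 at such points and Definition 1 at points of $\mathcal U$. Since $\rho\le\varepsilon$, in every case

$$\begin{aligned}\beta u(z,t)&\le\hat b(z,t)q+2j(t-s)-k_\varepsilon'(t)(z-y)+\hat f(z,t)+C\varepsilon,\\ \beta w(y,s)&\ge b(y,s)q+2j(t-s)+f(y,s)-C(\varepsilon+|t-s|).\end{aligned}$$

*Step 3: Subtraction.* Because $q$ is bounded, replacing $\hat b,\hat f$ by $b,f$, and $s$ by $t$ in the coefficients, costs at most $C(\varepsilon+|t-s|)$. Subtracting the two inequalities and using (4.1), we obtain

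$$\begin{aligned}\beta\{u(z,t)-w(y,s)\}&\le\{b(z,t)-b(y,t)\}q+(M+C_1)|z-y|+C(\varepsilon+|t-s|)\\&\le(KL+C_2)d+C(\varepsilon+|t-s|).\end{aligned}$$

By (A.1), the left side is at least $\beta m+\beta(K-C_1)d$. Our choice of $K$ ensures that $\beta(K-C_1)\ge KL+C_2$. Hence $\beta m\le C(\varepsilon+|t-s|)$. Letting $j\to\infty$ proves (i).

*Proof of (ii).* Multiply $u,w,f,\hat f,\eta$ by $e^{-\gamma(T-t)}\le1$. Treat the test functions likewise, after adding a constant so that they agree with $u$ or $w$ at the point of contact. By the product rule, we obtain a sub-solution and a super-solution for the discount rate $\beta+\gamma>L$. Conditions (C1)–(C3) hold with $M(1+\gamma)$ in place of $M$. Part (i) now gives $e^{-\gamma(T-t)}(u-w)\le C\varepsilon$, with $C$ independent of $T$.

*Proof of (iii).* We use the fact that the budget runs out in finite time. Fix $(z_1,t_1)\in\bar{\mathcal U}$. Let $\chi$ be a smooth nondecreasing function that equals $0$ on $(-\infty,z_1]$ and $\sup|u|+\sup|w|$ on $[z_1+1,\infty)$. Set $\omega(z,t)=\chi(z+\delta(t-t_1))$. By (C3),

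$$\beta\omega-\hat b\,\partial_z\omega-\partial_t\omega=\beta\omega-(\hat b+\delta)\chi'\ge0,$$

and the same holds with $b$ in place of $\hat b$. So $u-\omega$ is a sub-solution and $w+\omega$ is a super-solution.

At time $T_1=t_1+(z_1+1)/\delta$, these functions satisfy $u-\omega\le0\le w+\omega$. We may therefore apply (ii) to them with horizon $T_1$. Evaluating at $(z_1,t_1)$, where $\omega=0$, gives the claim. $\square$

### A.3. The error in the coefficients

We use the following maximal inequality. Let $\mathcal F$ be a VC-subgraph class with index at most $v$ and envelope $\Lambda$, and let $g$ be a fixed function. If $E_n$ denotes the average over $n$ iid observations, then for a universal constant $c_0$,

$$E\sup_{\varphi\in\mathcal F}\big|E_n[g\varphi]-E[g\varphi]\big|\le c_0\|g\Lambda\|_{L^2}\sqrt{v/n}.\tag{A.3}$$

This is Theorem 2.14.1 of van der Vaart and Wellner (1996), with the entropy integral bounded by their Theorem 2.6.7. The covering bound in the latter holds for every probability measure $Q$. It therefore passes from $\mathcal F$ to $g\mathcal F$ on reweighting $Q$ by $g^2$.

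The next lemma is the usual cross-fitting argument (Chernozhukov *et al*, 2018; Athey and Wager, 2021). Let $\Omega_l$ be the event that the estimators used for fold $l$ satisfy $\sup|\hat p-p|\le\kappa/2$ and $\sup|\hat\mu_a-\mu_a|\le1$ for $a=0,1$. Set $\Omega=\bigcap_l\Omega_l$. By Assumption 4, $P(\Omega)\to1$. From now on, $C$ may depend on $J$ and on all the bounds in Assumptions 1–4, but not on $n$ or $v$.

**Lemma 3.** *Under Assumptions 2–4, $E[\Delta_n\mathbb I_\Omega]\le C\sqrt{v/n}$.*

*Proof.* For $\hat G_\theta-\bar G_\theta$, apply (A.3) with $g=1$ to each of the two classes $\{G_a\pi_\theta(a|\cdot)\}$.

For the rewards it is enough to treat a single fold $l$, since $\hat r_\theta$ is the mean of the $J$ fold averages. Condition on the other folds and suppose that $\Omega_l$ holds. Then $S$ is a fixed function of $(Y,W,X)$, bounded by $C$. By (A.3) with $g=S$, the fold average of $S\pi_\theta(1|X,z,t)$ has an expected uniform deviation of at most $C\sqrt{v/n}$ from its conditional mean.

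It remains to compare this conditional mean with $\bar r_\theta$. Still conditioning on the other folds, Assumption 3 gives

$$E[S|X]-r(X)=(\hat p-p)\left\{\frac{\hat\mu_1-\mu_1}{\hat p}+\frac{\hat\mu_0-\mu_0}{1-\hat p}\right\}.$$

Since $0\le\pi_\theta\le1$, on $\Omega_l$ the bias is at most

$$\frac2\kappa\sum_a\int|\hat p-p|\,|\hat\mu_a-\mu_a|\,dF$$

for all $(\theta,z,t)$. By the Cauchy-Schwarz inequality and Assumption 4, this quantity has expectation at most $Cn^{-\xi}\le C\sqrt{v/n}$. $\square$

### A.4. Proof of Theorem 1

By Assumptions 1 and 2(ii), we can choose $M$ and $\delta\in(0,1]$, independent of $\theta$, such that (C1) holds, $\sigma\ge\delta$ in the reflecting case, and $b\le-2\delta$ in the absorbing case. The functions $\hat b$ and $\hat f$ are continuous by Assumption 1(i).

Let $\bar\lambda=\sup\lambda$ and $c=\delta/\bar\lambda$. If $0<\Delta_n\le c$, then (C2) and (C3) hold for every $\theta$ with $\varepsilon=\bar\lambda\Delta_n$. If $\Delta_n=0$, they hold for arbitrarily small $\varepsilon$.

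Apply Proposition 1 to $(u,w)=(\hat h_\theta,h_\theta)$. Apply it again to $(u,w)=(-\hat h_\theta,-h_\theta)$, with the signs of $f,\hat f,\eta$ reversed. Parts (ii), (iii) and (i) give (4.2) in cases (a), (b) and (c) respectively. The constant depends on $T-t_0$ in case (a) and on $z_0$ in case (b).

By (4.2), Lemma 3 and Markov's inequality,

$$P\big(D_n>R\sqrt{v/n}\big)\le P\big(\Delta_n>c\ \text{ or }\ C\Delta_n>R\sqrt{v/n}\big)\le P(\Omega^c)+C\sqrt{v/n}+C/R.$$

Finally, $\hat h_{\hat\theta}\ge\hat h_{\theta^*}$ at $(z_0,t_0)$. At that point, therefore,

$$h_{\theta^*}-h_{\hat\theta}\le(h_{\theta^*}-\hat h_{\theta^*})+(\hat h_{\hat\theta}-h_{\hat\theta})\le2D_n.$$

This proves (4.3). The distribution $F$ entered only through $P(\Omega^c)$ and the constants in the assumptions and (4.1), which gives the claimed uniformity. $\square$

## Appendix B. Additional details for Section 4

The following examples justify the qualifications in Section 4.1. They play no part in the proof. In both, $\lambda=1$, $t_0=0$, $p=1/2$, and the estimators $\hat\mu_a,\hat p$ equal their true values.

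**Example B.1. (A fixed constant)** Take the Dirichlet problem with $\underline z=-\infty$, $T=1$, $\beta=0$ and $G_a=0$. Let $Y(0)=0$, and let $Y(1)\in\{-1,1\}$ have mean $\tau/\sqrt n$, where $\tau\ge0$. There are two policies: treat everyone, or treat no one. The second has value $0$ in both problems. The first has $h=(1-t)\tau/\sqrt n$ and $\hat h=(1-t)E_n[S]$, and $\sqrt nE_n[S]$ converges in distribution to $N(\tau,2)$.

For $\tau=0$, it follows that $P(D_n>R/\sqrt n)$ has a positive limit for every fixed $R$. For any $\tau>0$, the regret equals $\tau/\sqrt n$ with a probability that has a positive limit. So the regret bound, too, cannot hold uniformly in $F$ with a fixed constant and probability approaching one.

**Example B.2. (An unstable budget level)** Fix $L>0$. Let $g$ be the triangular wave with range $[-1,1]$ and slopes $\pm L$ that equals $Lz$ for $|z|\le1/L$. Take the periodic problem with $\beta>0$, $Y(1)=1$ and $Y(0)=0$, so that $S=1$. Let there be a single policy $\pi(1|x,z,t)=g(z)_+$, and let $G_0=G_1=g(z)+x$, where $x=\pm1$ with equal probability. Then $b=g$ and $\hat b=g+\zeta$, where $\zeta$ is the sample mean of $x$.

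The sample problem has the time-independent solution

$$\hat h(z)=\int_0^\infty e^{-\beta s}g(Z_s)_+\,ds,\qquad\dot Z_s=g(Z_s)+\zeta,\quad Z_0=z.$$

Indeed, this function is bounded and continuous, and Definition 1 follows by differentiating a test function along $Z_s$ at $s=0$. The same formula with $\zeta=0$ gives $h$, so $h(0)=0$.

If $\zeta>0$ and $Z_0=0$, then $g(Z_s)=\zeta(e^{Ls}-1)$ until time $s_1=L^{-1}\log(1+1/\zeta)$. Hence

$$\hat h(0)-h(0)\ge\zeta\int_0^{s_1}e^{-\beta s}(e^{Ls}-1)\,ds.\tag{B.1}$$

This has three consequences.

*The discount rate.* If $\beta\le L$, the right side of (B.1) is at least $\zeta(s_1-1/L)$. By the central limit theorem, it exceeds a positive multiple of $n^{-1/2}\log n$ with probability bounded away from zero. Yet $\lambda=1$ and $|\bar G_\theta|\le1$ for every $L$. So no threshold $\beta_0$ can depend on these two bounds alone.

*The range of budgets.* Replace $g(z)$ by $g(z+3t)$ in both $\pi$ and $G_a$, subtract $3$ from $G_a$, and make $z=0$ absorbing. Assumption 2(ii) holds, and $Z_s+3s$ obeys the same differential equation as before. The value is now the integral up to the time the budget is exhausted, which is at least $z/5$. So the lower bound in (B.1) holds at $(z,0)$ whenever $z$ is a sufficiently large multiple of the period of $g$. For $\beta\le L$, the rate therefore fails on the unbounded domain.

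*The envelope.* In the periodic version, let $x$ instead have a symmetric stable distribution with index $3/2$. All the assumptions hold except square integrability of the envelope. Now $\zeta$ is distributed as $n^{-1/3}x$, so (B.1) rules out the rate $n^{-1/2}$ for every $\beta>0$.
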